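\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\q}{\mathbf{q}}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\title[Stability exponents for conjugate phase retrieval on graphs]{Sharp stability exponents for conjugate phase retrieval of random signals on graphs}
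\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we determine how stably a complex-valued graph signal can be recovered, up to a unimodular constant and conjugation, from its magnitudes on the vertices and its relative magnitudes on the edges. The graph is fixed in advance, and the $n$ values of the signal are independent and uniformly distributed in the unit disc. Suppose that $\rho n$ measurements are allowed, where $\rho>2$ and $2\rho$ is not an integer. We show that the best Lipschitz stability constant attained with high probability on graphs of bounded degree is $n^{1/(\lfloor 2\rho\rfloor-3)}$, up to logarithmic factors. For $\rho<3$, graphs of unbounded degree do no better. A constant independent of $n$ requires $3n-O(1)$ measurements, and the graph with two reference vertices of Cheng, Wu and Xian attains such a constant with $3n-3$ measurements. We prove the corresponding results for $\R^d$-valued signals for every $d\ge2$, and apply them to finite sections of the Paley-Wiener space sampled on the Nyquist grid.
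\end{abstract}

\maketitle

\section{Introduction}

Phase retrieval asks for a signal when only the magnitudes of linear measurements are recorded, as happens in optics and crystallography. If the measurements have real coefficients, a complex-valued signal and its conjugate produce the same data. Recovery up to a unimodular constant and conjugation is called conjugate phase retrieval. It has been studied for finite frames \cite{EL}, for bandlimited functions \cite{LLW,Mc}, and as the planar case of phase retrieval of vector fields on graphs \cite{CCS}.

Let $\G=(V,E)$ be a simple graph with $n$ vertices, and let $\f=(f_v)_{v\in V}$ be a complex-valued signal. The measurements considered in \cite{CCS,CWX} are
\begin{equation}\label{M.def}
\M_\G(\f)=\Big((|f_v|)_{v\in V},\ (|f_u-f_v|)_{uv\in E}\Big).
\end{equation}
We call $(n+|E|)/n$ the \emph{rate} of $\G$. In \cite{CWX}, Cheng, Wu and Xian proved that $\M_\G(\f)$ determines $\f$ when the triangles of $\G$ cover $V$ and are linked through edges with non-collinear values. They proposed two graphs of this kind. In the first, two reference vertices are joined to all other vertices, which gives $3n-3$ measurements. The second is the circulant graph with steps $1$ and $2$. Both lead to sampling schemes at three times the Nyquist rate, and the second scheme also appears in \cite{LLW}. A signal has only $2n-1$ real degrees of freedom, so one may ask how far the rate three can be lowered, and at what price.

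We measure the price by the stability constant $\kappa_p(\G,\f)$, $1\le p\le\infty$. It is the least $K\in[0,\infty]$ such that
\begin{equation}\label{kappa.def}
\dist_p(\f,\g)\le K\,\|\M_\G(\g)-\M_\G(\f)\|_p\quad\text{for all signals }\g,
\end{equation}
where $\dist_p$ is the $\ell^p$ distance modulo unimodular constants and conjugation. The competitor $\g$ need not be close to $\f$. If the data are corrupted by a vector $\mathbf e$, then any best $\ell^p$ fit lies within $2\kappa_p(\G,\f)\|\mathbf e\|_p$ of $\f$. Unless $\G$ is complete, no bound holds for all $\f$, because a signal with exactly two nonzero values, at non-adjacent vertices, is not determined. We therefore consider typical signals: the values $f_v$ are independent and uniformly distributed in the unit disc, and $\G$ does not depend on them.

Signal-dependent constants like \eqref{kappa.def} were studied for ordinary phase retrieval in \cite{CDDL,GR}. For locally supported measurements in $\C^n$ and signals without long gaps, the constant grows linearly in $n$ \cite{CDDL}. Expander graphs were used in \cite{ABFM} to avoid such an accumulation of errors. The measurements there reveal the relative phase along each edge, whereas \eqref{M.def} reveals it only up to sign. Geometrically, \eqref{M.def} lists the edge lengths of the cone over $\G$ with apex at the origin, so our question also belongs to rigidity theory. In that setting, finiteness of a small-noise constant for generic globally rigid planar frameworks was proved in \cite{ASMF}. Explicit bounds are known for lateration graphs \cite{AV}, where they can be exponential in $n$, and for random geometric graphs of growing degree \cite{JM}. In \cite{LNPR}, graphs of bounded degree were constructed whose linearized problem is uniformly well conditioned at specially chosen positions. The exact number of noiseless distances needed to locate distinct points on a line was found in \cite{MMM}. We know of no earlier result giving the optimal growth of \eqref{kappa.def} for a prescribed number of edges.

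In this paper, we find that growth. Let $\rho>2$ and $2\rho\notin\Z$. Among graphs of bounded degree and rate at most $\rho$, the best stability constant is $n^{1/(\lfloor2\rho\rfloor-3)}$ up to logarithmic factors, with probability tending to one. For $\rho<3$ the lower bound holds for all graphs, see Corollary \ref{lower.cor} and Theorem \ref{upper.thm}. On the graph with two reference vertices the constant is bounded in probability, see Theorem \ref{ref.thm}. The optimal orders, up to logarithms, are thus as follows for every $p$.

\begin{center}
\begin{tabular}{lccccc}
\toprule
rate $\rho$ & $(2,\frac52)$ & $(\frac52,3)$ & $(3,\frac72)$ & $(\frac72,4)$ & $\cdots$\\
\midrule
bounded degree & $n$ & $n^{1/2}$ & $n^{1/3}$ & $n^{1/4}$ & $\cdots$\\
all graphs & $n$ & $n^{1/2}$ & $1$ & $1$ & $\cdots$\\
\bottomrule
\end{tabular}
\end{center}

This separates the two graphs of \cite{CWX}. The reference graph is optimal up to an additive constant: bounded stability requires $3n-O(1)$ measurements and, at any bounded rate, a vertex of degree proportional to $n$. The circulant graph is far from optimal. Its constant is at least of order $n$, see Example \ref{circ.ex}, and this order is reached, up to logarithms, at every rate above two.

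The main difficulty is the upper bound. Our sparsest graphs have no triangles at most of their vertices, and we must exclude approximate solutions at every distance from $\f$. We do so by estimating the volume of the set of all approximate solutions, see Proposition \ref{block.prop}. The argument works for the $\R^d$-valued signals of \cite{CCS}, where the exponent is $1/(\lfloor2\rho\rfloor-d-1)$ and the critical rate is $d+1$, and we present it in this generality. In Section \ref{sis.sec} we apply the results to finite sections of Paley-Wiener and shift-invariant spaces, sampled on sets without redundancy.

\section{Lower bounds for signals residing on arbitrary graphs}\label{lower.sec}

From now on, fix $d\ge2$ and $1\le p\le\infty$, and let signals take values in $\R^d$ with the Euclidean norm $|\cdot|$. We define $\M_\G$ and $\kappa_p$ by \eqref{M.def} and \eqref{kappa.def}, with
\[
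\dist_p(\f,\g)=\min_{Q\in O(d)}\big\|(|g_v-Qf_v|)_{v\in V}\big\|_p .
\]
For $d=2$ this is the complex-valued setting. A \emph{random signal} has independent values, uniformly distributed in the closed unit ball $\B\subset\R^d$. An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$. The letters $c,C$ denote positive constants, independent of $n$ and $p$, which may change from line to line. We write $\Nb(v)$ for the set of neighbors of $v$, and $\Nb[v]=\Nb(v)\cup\{v\}$.

If the values on $\Nb(v)$ lie near a hyperplane through the origin, then reflecting $f_v$ hardly changes the data. This flip ambiguity is well known in network localization \cite{He,MLRT}. The next theorem shows that a graph with few edges cannot avoid it.

\begin{theorem}\label{lower.thm}
Let $\lambda\ge1$ be an integer, and let $\G=(V,E)$ have $n$ vertices and maximum degree $\Delta$. Suppose that $J:=(\lambda+d)n-2|E|>0$. Put $M=J$ if $\lambda\le d$, and $M=J/(\Delta+1)$ if $\lambda>d$. Then a random signal satisfies
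\[
\Prob\big(\kappa_p(\G,\f)\le K\big)\le C\exp\big(-cM/K^{\lambda}\big),\qquad K\ge1,
\]
where $c$ and $C$ depend only on $d$ and $\lambda$.
\end{theorem}

\begin{proof}
Put $D=\lambda+d-1$, so that $J=\sum_v(D+1-\deg v)$. For $S\subset V$, call a vertex \emph{$S$-light} if it lies outside $S$, has degree at most $D$, and has at most $d-1$ neighbors in $S$. We first find a set $S$ and $S$-light vertices $v_1,\dots,v_\ell$ such that
\begin{equation}\label{family}
\text{the sets }\Nb[v_i]\setminus S\text{ are pairwise disjoint, and }\ \ell\ge \frac{M}{d(D+1)^2}.
\end{equation}

If $\lambda>d$, take $S=\emptyset$. There are at least $J/(D+1)$ light vertices. For each such $v$, the set $\Nb[v]$ meets $\Nb[w]$ for at most $(D+1)(\Delta+1)$ vertices $w$. A greedy choice gives \eqref{family}.

If $\lambda\le d$, we argue as in the proof of the Erd\H{o}s--Rado sunflower lemma. Let $S_0=\emptyset$. Given $S_i$, choose a maximal family of $S_i$-light vertices $v$ with pairwise disjoint sets $\Nb[v]\setminus S_i$. Let $\ell_i$ be its size, and form $S_{i+1}$ by adding these sets to $S_i$. An $S_{i+1}$-light vertex is also $S_i$-light, so by maximality it has a neighbor in $S_{i+1}\setminus S_i$. Hence no vertex is $S_d$-light. That is, each vertex outside $S_d$ has degree at least $D+1$ or has at least $d$ neighbors in $S_d$. Since $2d\ge D+1$,
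\[
2|E|\ge\sum_{v\notin S_d}\big(\deg v+|\Nb(v)\cap S_d|\big)\ge(D+1)(n-|S_d|).
\]
Therefore $J\le(D+1)|S_d|\le(D+1)^2(\ell_0+\dots+\ell_{d-1})$, and one of the $d$ families satisfies \eqref{family}.

For each $i$, choose a set $A_i$ with $\Nb(v_i)\cap S\subset A_i\subset\Nb(v_i)$ and $|A_i|=\min(d-1,\deg v_i)$. Let $\nu_i$ be a unit vector orthogonal to all $f_a$, $a\in A_i$, chosen as a measurable function of these values. Put $\eta=1/(9DK)$, and let $\mathcal E_i$ be the event
\[
|\langle f_{v_i},\nu_i\rangle|\ge\tfrac12\quad\text{and}\quad|\langle f_w,\nu_i\rangle|\le\eta\ \text{ for all }w\in\Nb(v_i)\setminus A_i .
\]
The set $\Nb(v_i)\setminus A_i$ has at most $\lambda$ elements and does not meet $S$. Given the values on $S$, the events $\mathcal E_i$ are independent by \eqref{family}, and each has probability at least $c\eta^\lambda$. So one of them occurs, except with probability $\exp(-cM/K^\lambda)$.

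Cover $\B$ by finitely many subsets of positive volume and diameter at most $1/4$. Except with probability $Ce^{-cn}$, each subset contains at least two values of $\f$. As $M\le(\lambda+d)n$, it remains to show that $\kappa_p(\G,\f)>K$ when this event and some $\mathcal E_i$ both occur.

Let $v=v_i$, and let $R$ be the reflection in $\nu_i^\perp$. Define $\g$ by $g_v=Rf_v$ and $g_w=f_w$ for $w\ne v$. For $w\in\Nb(v)$ we have $|g_v-g_w|=|f_v-Rf_w|$ and $|Rf_w-f_w|\le2\eta$. No other measurement changes, so
\[
\|\M_\G(\g)-\M_\G(\f)\|_p\le2D\eta .
\]
Choose $w\ne v$ with $|f_w-f_v|\le1/4$. Since $|g_v-f_v|\ge1$, we have $|g_v-g_w|\ge3/4$. Hence $|g_v-Qf_v|+|g_w-Qf_w|\ge1/2$ for every $Q\in O(d)$, and $\dist_p(\f,\g)\ge1/4$. Thus $\kappa_p(\G,\f)\ge1/(8D\eta)>K$.
\end{proof}

\begin{corollary}\label{lower.cor}
Let $\G_n=(V_n,E_n)$ be graphs with $n$ vertices, and let $\f$ be a random signal on $\G_n$.
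\begin{enumerate}
\item[(a)] Suppose that the rates are at most $\rho$, where $\rho\ge d$, and that either $\rho<d+1$ or the degrees are bounded. Then for every sequence $t_n\to0$, with high probability
\[
\kappa_p(\G_n,\f)\ge t_n\,n^{1/(\lfloor2\rho\rfloor-d-1)}.
\]
\item[(b)] Suppose that $\liminf_n\Prob(\kappa_p(\G_n,\f)\le K)>0$ for some finite $K$. Then $|E_n|\ge dn-O(1)$. If in addition the rates are bounded, then the maximum degree of $\G_n$ is at least $cn$ for all large $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $\lambda=\lfloor2\rho\rfloor-d-1$. Then $J\ge(\lfloor2\rho\rfloor+1-2\rho)n$, and $\lambda\le d$ when $\rho<d+1$. In both cases $M\ge cn$, and Theorem \ref{lower.thm} applies. In (b), the theorem shows that $M$ is bounded above for each fixed $\lambda$. The choice $\lambda=d$ gives the first assertion. The choice of a $\lambda>d$ for which $J\ge n$ gives the second.
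\end{proof}

\begin{remark}
In \cite{CWX} the reference vertices may be selected according to the signal. This kind of freedom does not affect the exponent in (a). When $M\ge cn$, the exponential bound of Theorem \ref{lower.thm} can be summed over any list of $n^{O(1)}$ candidate graphs, at the cost of a factor of order $(\log n)^{1/\lambda}$ in $K$.
\end{remark}

The circulant graph has a second source of instability, a slow rotation of the phase; cf.\ the linear lower bound for local measurements in \cite{CDDL}.

\begin{example}\label{circ.ex}
Let $d=2$, and let $\G$ be the circulant graph on $\Z/n\Z$ with steps $1$ and $2$. Put $g_j=e^{2\pi ij/n}f_j$. Each relative magnitude changes by at most $4\pi/n$, so $\|\M_\G(\g)-\M_\G(\f)\|_p\le8\pi n^{1/p-1}$. For a random signal, Chebyshev's inequality gives, with high probability,
\[
\sum_j|f_j|^2=\frac n2+o(n),\qquad\sum_je^{2\pi ij/n}|f_j|^2=o(n),\qquad\sum_je^{2\pi ij/n}f_j^2=o(n).
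\]
Then $\sum_j|g_j-Qf_j|^2=n+o(n)$ uniformly in $Q\in O(2)$. As $|g_j-Qf_j|\le2$, we get $\dist_1(\f,\g)\ge n/3$, and so $\dist_p(\f,\g)\ge n^{1/p}/3$. Hence $\kappa_p(\G,\f)\ge n/(24\pi)$ with high probability.
\end{example}

\section{Stable conjugate phase retrieval on graphs of bounded degree}\label{upper.sec}

In this section we construct graphs that attain the exponent of Corollary \ref{lower.cor}(a). They consist of many copies of one block, attached to a well connected graph that uses only a small fraction of the edges.

Fix integers $\lambda\ge d-1$ and $N\ge1$, and put $r=d-1$ and $k=\lambda-r$. The \emph{block} $\mathcal H=(W,F)$ has vertex set
\[
W=\{1-r,\dots,N+r\}\times\{0,\dots,k\},
\]
where $(i,a)$ lies in column $i$ and row $a$. The vertices of $U=\{1,\dots,N\}\times\{0,\dots,k\}$ are \emph{inner}, and the others form the \emph{boundary}. Two distinct vertices, at least one of which is inner, are adjacent if they lie in the same column, or if they lie in the same row at distance at most $r$. Every inner vertex has degree $2r+k=\lambda+d-1$, and each of the $2r(k+1)$ boundary vertices has degree at most $r$. Hence
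\begin{equation}\label{block.edges}
|F|\le\tfrac12(\lambda+d-1)|U|+r^2(k+1).
\end{equation}
For complex-valued signals, the block is a path when $\lambda=1$ and a ladder when $\lambda=2$.

For a signal $\f$ on $W$, let $\gamma(\f)\in[0,\infty]$ be the least constant such that all signals $\g$ on $W$ satisfy
\begin{equation}\label{gamma.def}
\max_{v\in W}|g_v-f_v|\le\gamma(\f)\max\Big\{\|\M_{\mathcal H}(\g)-\M_{\mathcal H}(\f)\|_\infty,\ \max_{v\in W\setminus U}|g_v-f_v|\Big\}.
\end{equation}
The flip of one inner vertex makes $\gamma(\f)$ exceed a large $K$ with probability at least $cK^{-\lambda}$. We now show that all possible ambiguities together are more likely only by a logarithmic factor.

\begin{proposition}\label{block.prop}
Let $m=d|U|$. There is $C=C(d,\lambda,N)$ such that a random signal on $W$ satisfies
\[
\Prob\big(\gamma(\f)>K\big)\le CK^{-\lambda}\log^m(2+K),\qquad K>0.
\]
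\end{proposition}

\begin{proof}
We may assume $K\ge8$. Put $\eta=1/K$. For $\q=(q_u)_{u\in U}\in(\R^d)^U$, write $\|\q\|=\max_u|q_u|$ and set $q_v=0$ on the boundary. Call $(u,v)$ a \emph{measured pair} if $uv\in F$ or $u=v\in U$, and define
\[
\Phi_{uv}(\f,t,\q)=\langle q_u,f_v\rangle+\langle f_u,q_v\rangle+t\langle q_u,q_v\rangle .
\]
If $\g=\f+t\q$, then $t\Phi_{uv}=\langle g_u,g_v\rangle-\langle f_u,f_v\rangle$. This is the identity behind the averaging method of rigidity theory \cite{CW}. It lets us treat small and large displacements together. The proof has four steps.

\medskip\noindent
\emph{Step 1: an unstable signal has an approximate solution.}
Suppose that $\gamma(\f)>K$. Then there is $\g$ with $t:=\max_v|g_v-f_v|>0$ for which the maximum on the right of \eqref{gamma.def} is less than $\eta t$. In particular, $t$ is attained at an inner vertex. From $|g_v|\le1+\eta t$ we get $t\le2+\eta t$, and so $t\le3$.

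Replace $g_v$ by $f_v$ on the boundary. All measurements of $\g$ and $\f$ now differ by at most $2\eta t$. By polarization, $|\langle g_u,g_v\rangle-\langle f_u,f_v\rangle|\le C\eta t$ for all measured pairs. Thus $\q=(\g-\f)/t$ satisfies
\begin{equation}\label{approx}
\|\q\|=1,\qquad|\Phi_{uv}(\f,t,\q)|\le C\eta\quad\text{for all measured pairs}.
\end{equation}

\medskip\noindent
\emph{Step 2: from probability to volume.}
For a large constant $C_1$, let $\Omega$ be the set of all $(\f,t,\q)\in\B^W\times[0,7]\times(\R^d)^U$ such that
\[
\tfrac14\le\|\q\|\le2,\qquad|\Phi_{uv}(\f,t,\q)|\le C_1\eta\quad\text{for all measured pairs}.
\]
Let $\mu$ be the product of the law of $\f$ and Lebesgue measure in $(t,\q)$.

Take $\f,t,\q$ as in \eqref{approx}. We have $\Phi_{uv}(\f,t/\tau,\tau\q)=\tau\Phi_{uv}(\f,t,\q)$, and $\Phi_{uv}$ is Lipschitz on bounded sets. Hence $(\f,t',\q')\in\Omega$ whenever
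\[
t/\tau\le t'\le t/\tau+\eta\quad\text{and}\quad\|\q'-\tau\q\|\le\eta\quad\text{for some }\tau\in[\tfrac12,1].
\]
For fixed $\tau$, these pairs $(t',\q')$ form a set of volume $c\eta^{m+1}$. Values of $\tau$ that differ by at least $3\eta$ give disjoint sets, and we can choose at least $1/(6\eta)$ such values. So the section of $\Omega$ at $\f$ has volume at least $c\eta^m$. By Fubini's theorem,
\begin{equation}\label{prob.vol}
\Prob\big(\gamma(\f)>K\big)\le C\eta^{-m}\mu(\Omega).
\end{equation}

\medskip\noindent
\emph{Step 3: orienting the constraints.}
The set $\Omega$ is the union, over $u_0\in U$, of the subsets $\Omega(u_0)$ on which $|q_{u_0}|\ge1/4$. Fix $u_0=(i_0,a_0)$. Order $W$ so that $u_0$ comes first and the distance $|i-i_0|$ from its column is nondecreasing.

For an inner vertex $u=(i,a)$ and $0\le j\le r$, put $u^j=(i+j,a)$ if $i\ge i_0$, and $u^j=(i-j,a)$ if $i<i_0$. Draw the $d$ arrows $u\to u^j$, of which $u\to u^0$ is a loop. From $u_0$ draw $r+k=\lambda$ further arrows, to $(i_0-j,a_0)$ for $1\le j\le r$ and to $(i_0,a)$ for $a\ne a_0$. There are $m+\lambda$ arrows in all. Each is a measured pair, and each arrow other than a loop points forward in the order.

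Let $I_v$ be the set of $u$ with $u\to v$. We claim that $|I_v|\le d$ for all $v$, and that
\begin{equation}\label{pred}
\text{at most }r-j\text{ elements of }I_{u^j}\text{ precede }u\qquad(u\in U\setminus\{u_0\},\ 0\le j\le r).
\end{equation}
If $v$ lies in column $i_0$, then $I_v=\{u_0,v\}$, and $v=u^j$ forces $j=0$. Both claims then follow from $r\ge1$. If $v=(i,a)$ with $i\ne i_0$, then the elements of $I_v$ lie in row $a$, between columns $i_0$ and $i$ inclusive, and at distance at most $r$ from $v$. So $|I_v|\le r+1=d$. When $v=u^j$, those preceding $u$ have distance between $j+1$ and $r$ from $v$, which gives \eqref{pred}.

\medskip\noindent
\emph{Step 4: estimating the volume.}
For an arrow $u\to v$, let $w(u,v)$ be the distance from $q_u$ to the span of those $q_{u'}$ for which $u'\in I_v$ precedes $u$. The parallelepiped spanned by $(q_u)_{u\in I_v}$ has volume $\prod_{u\in I_v}w(u,v)$.

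Fix $t$ and $\q$, and reveal the values $f_v$ in order. Given the earlier values, each condition $|\Phi_{uv}|\le C_1\eta$ with $u\in I_v$ confines $\langle q_u,f_v\rangle$ to an interval of length at most $2C_1\eta$. Since $|I_v|\le d$, these conditions hold with conditional probability at most $C\prod_{u\in I_v}(\eta/w(u,v))$. A probability is also at most one, so this bound may be raised to any power $s\in(0,1)$. Multiplying over $v$ and integrating in $t$ and $\q$, we obtain
\begin{equation}\label{vol.int}
\mu(\Omega(u_0))\le C\eta^{s(m+\lambda)}\int_{\|\q\|\le2,\ |q_{u_0}|\ge1/4}\ \prod_{u\to v}w(u,v)^{-s}\,d\q,
\end{equation}
with $C$ independent of $s$.

For arrows leaving $u_0$ we have $w(u_0,v)=|q_{u_0}|\ge1/4$. For $u\ne u_0$, the factors $w(u,u^j)$ depend only on $q_u$ and on the vectors at earlier vertices. Fix the latter. Choose unit vectors $e_0,\dots,e_r$ successively, so that $e_j$ is orthogonal to $e_0,\dots,e_{j-1}$ and to every $q_{u'}$ with $u'\in I_{u^j}$ preceding $u$. This is possible because, by \eqref{pred}, it imposes at most $j+(r-j)=d-1$ linear conditions on $e_j$. The vectors $e_j$ form an orthonormal basis of $\R^d$, and $w(u,u^j)\ge|\langle q_u,e_j\rangle|$. Therefore
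\[
\int_{|q_u|\le2}\ \prod_{j=0}^rw(u,u^j)^{-s}\,dq_u\le\Big(\int_{-2}^2|x|^{-s}\,dx\Big)^d\le\Big(\frac4{1-s}\Big)^d .
\]
Integrating in reverse order, we see that the integral in \eqref{vol.int} is at most $C(1-s)^{-m}$.

Now take $s=1-1/\log K$, so that $\eta^s=e\eta$. Summing over $u_0$ gives
\[
\mu(\Omega)\le C\eta^{m+\lambda}\log^mK,
\]
and the proposition follows from \eqref{prob.vol}.
\end{proof}

We next join the blocks. The linking graph must determine their boundaries and keep the local orthogonal matrices from drifting as in Example \ref{circ.ex}. The use of a well connected graph for the second purpose goes back to \cite{ABFM}. For us a de Bruijn graph is enough.

\begin{theorem}\label{upper.thm}
Let $\rho>d$ with $2\rho\notin\Z$, and put $\lambda=\lfloor2\rho\rfloor-d-1$. There is $C=C(d,\rho)$ with the following property. For all large $n$ there is an explicit graph $\G_n$ with $n$ vertices, rate at most $\rho$ and maximum degree at most $C$, on which a random signal satisfies, with high probability,
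\[
\kappa_p(\G_n,\f)\le n^{1/\lambda}(\log n)^C\quad\text{for all }1\le p\le\infty .
\]
\end{theorem}

\begin{proof}
\emph{The graph.}
Note that $\lambda\ge d-1$. Let $N$ be a large constant, and put $n_0=|W|+4\lambda d$ and $L=\lfloor n/n_0\rfloor$. For each $x\in\Z/L\Z$, take a copy $\mathcal H_x$ of the block and $4\lambda$ disjoint $d$-tuples of new vertices. Let $X_x$ consist of these tuples and the boundary of $\mathcal H_x$. Fewer than $n_0$ of the $n$ vertices are left over, and we put them into distinct sets $X_x$. Finally, add edges to make each set
\[
Y_x=X_x\cup X_{2x}\cup X_{2x+1}
\]
a complete subgraph.

The map $(x,b)\mapsto2x+b$ from $(\Z/L\Z)\times\{0,1\}$ to $\Z/L\Z$ is two-to-one. So each vertex lies in at most three of the sets $Y_x$. The size of $Y_x$ is bounded in terms of $d$ and $\lambda$ alone. Hence the degrees are bounded, and by \eqref{block.edges} the rate is at most
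\[
1+\frac{\lambda+d-1}2+\frac{C(d,\lambda)}N=\frac{\lfloor2\rho\rfloor}2+\frac{C(d,\lambda)}N .
\]
We fix $N$ so that this is at most $\rho$.

\medskip\noindent
\emph{A deterministic estimate.}
The values of $\f$ on each $d$-tuple are the columns of a $d\times d$ matrix. Let $\sigma_x\le1$ be the largest of the least singular values of the $4\lambda$ matrices belonging to $X_x$. Put $\sigma_*=\min_x\sigma_x$, and let $\gamma_x$ be the constant \eqref{gamma.def} of $\f$ on $\mathcal H_x$. We show that
\begin{equation}\label{det.bound}
\kappa_p(\G_n,\f)\le C\Big(\max_x\gamma_x\sigma_x^{-2}+\sigma_*^{-3}\log n\Big).
\end{equation}

Given $\g$, let $\delta=\|\M_{\G_n}(\g)-\M_{\G_n}(\f)\|_p$. Let $\delta_x$ be the largest discrepancy among the measurements inside $Y_x$ or $\mathcal H_x$. Each measurement is counted a bounded number of times, so $\|(\delta_x)_x\|_p\le C\delta$. By Lemma \ref{clique.lem}, there is $Q_x\in O(d)$ with
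\begin{equation}\label{loc1}
|g_v-Q_xf_v|\le C\sigma_x^{-2}\delta_x,\qquad v\in Y_x .
\end{equation}
Applying \eqref{gamma.def} to $Q_x^T\g$, we get
\begin{equation}\label{loc2}
|g_v-Q_xf_v|\le C\gamma_x\sigma_x^{-2}\delta_x,\qquad v\in\mathcal H_x .
\end{equation}
If $y\in\{2x,2x+1\}$, then $X_y\subset Y_x\cap Y_y$. Using \eqref{loc1} for both $x$ and $y$ on the best tuple of $X_y$, we obtain, in operator norm,
\begin{equation}\label{loc3}
\|Q_x-Q_y\|\le C\sigma_*^{-3}(\delta_x+\delta_y).
\end{equation}

We compare distant matrices by the standard method of canonical paths \cite{DS}. Let $h=\lceil\log_2L\rceil$. Choose $x_0$ uniformly in $\Z/L\Z$, and put $x_i=2x_{i-1}+b_i$ with independent fair bits $b_i$. Every $x_i$ is uniformly distributed. Also $x_h=2^hx_0+b$ with $b$ uniform in $\{0,\dots,2^h-1\}$, so $(x_0,x_h)$ takes every value with probability at least $1/(2L^2)$. For $p<\infty$, Minkowski's inequality gives
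\[
\frac1{2L^2}\sum_{x,y}\|Q_x-Q_y\|^p\le\mathbb E\|Q_{x_0}-Q_{x_h}\|^p\le\frac{h^p}{2L}\sum_x\sum_{b=0}^1\|Q_x-Q_{2x+b}\|^p .
\]
By \eqref{loc3}, some $y$ therefore satisfies
\[
\big\|(\|Q_x-Q_y\|)_x\big\|_p\le Ch\sigma_*^{-3}\delta .
\]
For $p=\infty$ the same bound follows by summing \eqref{loc3} along paths of length $h$. Every vertex lies in one of the sets $X_x\cup\mathcal H_x$, which have bounded size, and $|f_v|\le1$. Taking $Q=Q_y$ and using \eqref{loc1} and \eqref{loc2}, we obtain \eqref{det.bound}.

\medskip\noindent
\emph{The probability estimate.}
If a $d\times d$ matrix has least singular value at most $\varepsilon$, then some column is within $\sqrt d\,\varepsilon$ of the span of the others. For independent columns uniform in $\B$, this has probability at most $C\varepsilon$. Hence $\Prob(\sigma_x\le\varepsilon)\le C\varepsilon^{4\lambda}$. It follows that $\mathbb E\sigma_x^{-2\lambda}\le C$, and that $\sigma_*\ge n^{-2/(7\lambda)}$ except with probability $Cn^{-1/7}$. So the second term in \eqref{det.bound} is $o(n^{1/\lambda})$ with high probability.

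The variables $\gamma_x$ and $\sigma_x$ depend on disjoint sets of vertices, so they are independent. Proposition \ref{block.prop} gives
\[
\Prob(\gamma_x\sigma_x^{-2}>K)\le CK^{-\lambda}\log^m(2+K)\,\mathbb E\sigma_x^{-2\lambda}.
\]
Take $K=n^{1/\lambda}(\log n)^{(m+1)/\lambda}$ and sum over the $L\le n$ values of $x$. The first term in \eqref{det.bound} then exceeds $K$ with probability at most $C/\log n$, which completes the proof.
\end{proof}

\begin{remark}
For $d=2$, $\rho<3$ and $N\ge2$, no inner vertex of $\G_n$ lies in a triangle. These graphs are therefore outside the scope of the connectivity criterion in \cite[Theorem 2.2]{CWX}.
\end{remark}

\section{Stable conjugate phase retrieval with reference vertices}\label{ref.sec}

Let $\mathcal S_n$ be the graph on $\{1,\dots,n\}$ in which the reference vertices $1,\dots,d$ are joined to all other vertices and to each other. It has $dn-\binom{d+1}2$ edges. For $d=2$ it is the graph of \cite[Theorem 2.4]{CWX}.

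An error in the reference values affects all $n$ vertices. So, for $p<\infty$, we need to locate them more accurately than their own measurements allow. The next lemma locates them from the measurements at a bounded number of other vertices. The role of quadrics in the rigidity of complete bipartite frameworks is classical \cite{BR}.

\begin{lemma}\label{pin.lem}
Let $a_1,\dots,a_d\in\B$ be linearly independent, and put $\ell=\binom{d+2}2$. Suppose that no nonzero polynomial of degree at most two vanishes at all of $x_1,\dots,x_\ell\in\B$. Then there is $\beta<\infty$ such that, for all $a'_k,x'_j\in\R^d$,
\[
\min_{Q\in O(d)}\max_{1\le k\le d}|a'_k-Qa_k|\le\beta\max_{0\le k\le d,\ 1\le j\le\ell}\big||x'_j-a'_k|-|x_j-a_k|\big|,
\]
where $a_0=a'_0=0$.
\end{lemma}

\begin{proof}
Let $\delta$ be the maximum on the right. Implied constants may depend on the $a_k$ and $x_j$. Since $|x'_j|\le1+\delta$ and $|a'_k|\le3+2\delta$, it suffices to consider small $\delta$. Let $A$ and $A'$ be the matrices with columns $a_1,\dots,a_d$ and $a'_1,\dots,a'_d$. The identity
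\[
2\langle a_k,x_j-x_1\rangle=|x_j|^2-|x_j-a_k|^2-|x_1|^2+|x_1-a_k|^2
\]
gives
\[
(A')^T(x'_j-x'_1)=A^T(x_j-x_1)+O(\delta).
\]
The vectors $A^T(x_j-x_1)$ span $\R^d$, and the $x'_j$ are bounded. So for small $\delta$ the matrix $A'$ has a bounded inverse.

Put $T=(A(A')^{-1})^T$ and $z=x'_1-Tx_1$. Then $x'_j=Tx_j+z+O(\delta)$. Consequently the polynomial $|Tx+z|^2-|x|^2$ is $O(\delta)$ at every $x_j$. By the hypothesis on the $x_j$, its coefficients are $O(\delta)$. Thus $T^TT=I+O(\delta)$, and the polar decomposition gives $T=Q+O(\delta)$ with $Q\in O(d)$. Finally, $A=T^TA'=Q^TA'+O(\delta)$.
\end{proof}

\begin{theorem}\label{ref.thm}
For every $\varepsilon>0$ there is $K_0=K_0(d,\varepsilon)$ such that, for all $n\ge d+\binom{d+2}2$, a random signal satisfies $\kappa_p(\mathcal S_n,\f)\le K_0$ with probability at least $1-\varepsilon$.
\end{theorem}

\begin{proof}
Choose $L\ge cn$ disjoint groups of $\binom{d+2}2$ non-reference vertices. Almost surely, Lemma \ref{pin.lem} applies to the reference values and the values on each group. The corresponding least constants $\beta_1,\dots,\beta_L$ are almost surely finite, and their common distribution does not depend on $n$. By Markov's inequality, more than half of them exceed $K$ with probability at most $2\Prob(\beta_1>K)$. We can thus choose $K=K(d,\varepsilon)\ge1$ so that, with probability at least $1-\varepsilon$, at least half of the $\beta_i$ are at most $K$ and the matrix $(f_1,\dots,f_d)$ has least singular value at least $1/K$. Assume that this event occurs.

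Given $\g$, put $\delta=\|\M_{\mathcal S_n}(\g)-\M_{\mathcal S_n}(\f)\|_p$. For $v>d$, let $\delta_v$ be the largest discrepancy among the $d+1$ measurements involving $v$. Then $\|(\delta_v)_{v>d}\|_p\le\delta$. So on some group with $\beta_i\le K$ all the $\delta_v$ are at most $(2/L)^{1/p}\delta$. By Lemma \ref{pin.lem}, after applying an orthogonal matrix to $\g$ we have
\[
\theta:=\max_{k\le d}|g_k-f_k|\le CKn^{-1/p}\delta .
\]

For $v>d$ and $k\le d$, the distances $|g_v-f_k|$ and $|f_v-f_k|$ differ by at most $\delta_v+\theta$. If $\delta_v+\theta\le1$, polarization gives $|\langle g_v-f_v,f_k\rangle|\le C(\delta_v+\theta)$, and hence
\[
|g_v-f_v|\le CK(\delta_v+\theta).
\]
If $\delta_v+\theta>1$, the same bound follows from $|g_v-f_v|\le2+\delta_v$. Taking the $\ell^p$ norm, we conclude that $\dist_p(\f,\g)\le CK(\delta+n^{1/p}\theta)\le CK^2\delta$.
\end{proof}

By Corollary \ref{lower.cor}(b), any sequence of graphs with the property in Theorem \ref{ref.thm} has at most $O(1)$ fewer edges than $\mathcal S_n$. More precisely, Theorem \ref{lower.thm} with $\lambda=d$ shows that saving a large number $j$ of edges forces a constant of order at least $j^{1/d}$. This is also sharp up to logarithms.

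\begin{corollary}\label{save.cor}
There are $c,C>0$, depending only on $d$, with the following property. For $1\le j\le cn$ there is a graph $\G_{n,j}$ with $n$ vertices and at most $dn-\binom{d+1}2-j$ edges such that, for a random signal,
\[
\frac{\kappa_p(\G_{n,j},\f)}{j^{1/d}\log^C(2+j)}
\]
is bounded in probability, uniformly in $n$ and $j$.
\end{corollary}

\begin{proof}
Use the block with $\lambda=d$ and $N=2r^2+1$. Then $|U|=2N$, and $|F|\le d|U|-1$ by \eqref{block.edges}. Attach $j$ copies to $\mathcal S=\mathcal S_{n-j|U|}$, with disjoint boundaries made of non-reference vertices. For small $c$ this is possible, and the resulting graph has the required numbers of vertices and edges. Aligning $\g$ with $\f$ on $\mathcal S$ and applying \eqref{gamma.def} to each block gives
\[
\kappa_p(\G_{n,j},\f)\le C\big(1+\kappa_p(\mathcal S,\f|_{\mathcal S})\big)\big(1+\max_{i\le j}\gamma_i\big),
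\]
where $\gamma_i$ is the constant of the $i$-th block. The claim follows from Theorem \ref{ref.thm} and a union bound in Proposition \ref{block.prop}.
\end{proof}

\section{Applications to Paley-Wiener and shift-invariant spaces}\label{sis.sec}

Let $V^p(\phi)=\{\sum_{k\in\Z}c_k\phi(\cdot-k):(c_k)\in\ell^p(\Z)\}$ be the complex shift-invariant space with a real-valued continuous generator $\phi$, equipped with the $L^p$ norm. Assume that the points $x_j$, $j\in\Z$, form a set of sampling without redundancy, that is,
\begin{equation}\label{iso}
f\longmapsto(f(x_j))_{j\in\Z}\ \text{ is an isomorphism from }V^p(\phi)\text{ onto }\ell^p(\Z).
\end{equation}
One example is $x_j=j$ and $\phi(x)=\max(1-|x|,0)$. Another is $p=2$, $\phi=\operatorname{sinc}$ and $x_j=x_0+j$. This is the Paley-Wiener space on its Nyquist grid, and the rate of a graph is then the multiple of the Nyquist rate at which measurements are taken.

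Let $V_n^p(\phi)$ be the $n$-dimensional subspace of functions with $f(x_j)=0$ for $j\notin\{1,\dots,n\}$. For $f\in V_n^p(\phi)$, write $\f=(f(x_j))_{j=1}^n$. Given a graph $\G$ on $\{1,\dots,n\}$, let $\kappa(\G,f)$ be the least $K$ such that
\[
\min_{|\xi|=1}\min\big\{\|g-\xi f\|_{L^p},\ \|g-\xi\overline f\|_{L^p}\big\}\le K\|\M_\G(\g)-\M_\G(\f)\|_p,\qquad g\in V^p_n(\phi).
\]

\begin{corollary}\label{sis.cor}
Assume \eqref{iso}, and let the samples $f(x_1),\dots,f(x_n)$ of $f\in V_n^p(\phi)$ be independent and uniform in the unit disc. Let $\rho>2$ with $2\rho\notin\Z$, and put $\lambda=\lfloor2\rho\rfloor-3$.
\begin{enumerate}
\item[(a)] Let $\G_n$ have rate at most $\rho$, and suppose that $\rho<3$ or that the degrees are bounded. Then $\kappa(\G_n,f)\ge t_nn^{1/\lambda}$ with high probability, for every sequence $t_n\to0$.
\item[(b)] There are graphs $\G_n$ of bounded degree and rate at most $\rho$ with $\kappa(\G_n,f)\le n^{1/\lambda}(\log n)^C$ with high probability.
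\item[(c)] On the graph with two reference vertices, $\kappa(\G_n,f)$ is bounded in probability as $n\to\infty$. Every sequence of graphs with this property uses at least $3n-O(1)$ measurements.
\end{enumerate}
\end{corollary}

\begin{proof}
The map \eqref{iso} commutes with conjugation and with multiplication by constants. Hence $\kappa(\G,f)$ and $\kappa_p(\G,\f)$ agree up to factors independent of $n$. Now apply Corollary \ref{lower.cor} and Theorems \ref{upper.thm} and \ref{ref.thm} with $d=2$.
\end{proof}

\begin{remark}
Three questions are left open. We do not know whether the logarithms in Theorem \ref{upper.thm} can be removed. When $2\rho$ is an integer, Corollary \ref{lower.cor}(a) still applies, but our bounded-degree construction reaches its exponent only at rate $\rho+\varepsilon$. Finally, our proofs use the independence of the samples, so they do not cover oversampled vertex sets.
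\end{remark}

\appendix
\section{Stability on complete graphs}

The proof of Theorem \ref{upper.thm} uses a standard perturbation bound for complete graphs. It is a quantitative form of \cite[Theorem 4.1]{CCS}, and similar estimates are recalled in \cite[Section 2]{AV}. We include a proof for completeness.

\begin{lemma}\label{clique.lem}
Let $\f$ be a signal with values in $\B$ on a finite complete graph $\mathcal K$. Suppose that $d$ of its values are the columns of a matrix with least singular value $\sigma>0$. Then $\kappa_\infty(\mathcal K,\f)\le C\sigma^{-2}$, where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
Let $\delta=\|\M_{\mathcal K}(\g)-\M_{\mathcal K}(\f)\|_\infty$, and note that $\sigma\le1$. If $\delta>1$, then $|g_v-f_v|\le2+\delta\le3\delta$ for all $v$. So assume $\delta\le1$. Then $|g_v|\le2$, and by polarization all inner products of values of $\g$ differ from those of $\f$ by at most $C\delta$.

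Let $A$ be the given matrix, let $A'$ be the corresponding matrix of values of $\g$, and put $T=A'A^{-1}$. From $\|(A')^TA'-A^TA\|\le C\delta$ we get $\|T^TT-I\|\le C\delta\sigma^{-2}$. Write $T=QP$ with $Q\in O(d)$ and $P$ positive semidefinite. Then $\|P-I\|\le\|P^2-I\|\le C\delta\sigma^{-2}$. For every vertex $v$,
\[
|A^T(PQ^Tg_v-f_v)|=|(A')^Tg_v-A^Tf_v|\le C\delta .
\]
Hence $|g_v-Qf_v|=|Q^Tg_v-f_v|\le C\delta\sigma^{-1}+2\|P-I\|\le C\delta\sigma^{-2}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABFM} B. Alexeev, A. S. Bandeira, M. Fickus and D. G. Mixon, Phase retrieval with polarization, \emph{SIAM J. Imaging Sci.} 7 (2014), 35--66.

\bibitem{ASMF} B. D. O. Anderson, I. Shames, G. Mao and B. Fidan, Formal theory of noisy sensor network localization, \emph{SIAM J. Discrete Math.} 24 (2010), 684--698.

\bibitem{AV} E. Arias-Castro and S. Vishwanath, Stability of sequential lateration and of stress minimization in the presence of noise, arXiv:2310.10900.

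\bibitem{BR} E. D. Bolker and B. Roth, When is a bipartite graph a rigid framework?, \emph{Pacific J. Math.} 90 (1980), 27--44.

\bibitem{CCS} Y. Chen, C. Cheng and Q. Sun, Phase retrieval of complex and vector-valued functions, \emph{J. Funct. Anal.} 283 (2022), 109593.

\bibitem{CDDL} C. Cheng, I. Daubechies, N. Dym and J. Lu, Stable phase retrieval from locally stable and conditionally connected measurements, \emph{Appl. Comput. Harmon. Anal.} 55 (2021), 440--465.

\bibitem{CWX} C. Cheng, B. Wu and J. Xian, Conjugate phase retrieval on graphs and with applications in shift-invariant spaces, arXiv preprint, July 2025.

\bibitem{CW} R. Connelly and W. Whiteley, Global rigidity: the effect of coning, \emph{Discrete Comput. Geom.} 43 (2010), 717--735.

\bibitem{DS} P. Diaconis and D. Stroock, Geometric bounds for eigenvalues of Markov chains, \emph{Ann. Appl. Probab.} 1 (1991), 36--61.

\bibitem{EL} L. Evans and C.-K. Lai, Conjugate phase retrieval on $\C^M$ by real vectors, \emph{Linear Algebra Appl.} 587 (2020), 45--69.

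\bibitem{GR} P. Grohs and M. Rathmair, Stable Gabor phase retrieval and spectral clustering, \emph{Comm. Pure Appl. Math.} 72 (2019), 981--1043.

\bibitem{He} B. Hendrickson, Conditions for unique graph realizations, \emph{SIAM J. Comput.} 21 (1992), 65--84.

\bibitem{JM} A. Javanmard and A. Montanari, Localization from incomplete noisy distance measurements, \emph{Found. Comput. Math.} 13 (2013), 297--345.

\bibitem{LLW} C.-K. Lai, F. Littmann and E. S. Weber, Conjugate phase retrieval in Paley-Wiener space, \emph{J. Fourier Anal. Appl.} 27 (2021), article 89.

\bibitem{LNPR} A. Lew, E. Nevo, Y. Peled and O. E. Raz, Rigidity expander graphs, arXiv:2304.01306.

\bibitem{MMM} N. S. Mande, J. Morris and A. Mukherjee, The query complexity of point placement on the line, arXiv:2612.31112.

\bibitem{Mc} J. N. McDonald, Phase retrieval and magnitude retrieval of entire functions, \emph{J. Fourier Anal. Appl.} 10 (2004), 259--267.

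\bibitem{MLRT} D. Moore, J. Leonard, D. Rus and S. Teller, Robust distributed network localization with noisy range measurements, in \emph{Proc. ACM SenSys} (2004), 50--61.

\end{thebibliography}

\end{document}
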